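# SHARP CONDITIONS ON THE VISCOUS DAMPING COEFFICIENT FOR THE RATE OF CONVERGENCE OF INERTIAL GRADIENT DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\ddot x+\gamma(t)\dot x+\nabla\Phi(x)=0$ in a Hilbert space, where $\Phi$ is convex and has minimizers, and $\gamma$ is nonnegative, nonincreasing and Lipschitz continuous. Attouch, Cabot, Chbani and Riahi proved that $\Phi(x(t))-\min\Phi=O(e^{-\frac23\int^t\gamma})$ when $\ddot\gamma\ge\frac29\gamma^3$. We prove a converse: this rate holds for all such potentials if and only if $\gamma$ differs by an integrable function from a damping that satisfies their inequality. We also determine what remains true under the weaker, first-order condition $\dot\gamma+r\gamma^2\le0$. The energy is then $O(e^{-\kappa\int^t\gamma})$ with $\kappa=\min\{2r,\frac12\}$, and this exponent is optimal over this class of dampings for every $r>0$. Trajectories are not assumed to be bounded. The new counterexamples are set in $\ell^2$ and have a globally Lipschitz gradient.

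## 1. Introduction

In what follows, $\mathcal H$ denotes a real Hilbert space. A *potential* is a convex differentiable function $\Phi:\mathcal H\to\mathbb R$ that attains its minimum and whose gradient is Lipschitz on bounded sets. The damping $\gamma:[t_0,+\infty[\to\mathbb R_+$ is always **nonincreasing and Lipschitz continuous**. We study the system

$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=0,\qquad t\ge t_0,$$

and we write

$$p(t)=e^{\int_{t_0}^t\gamma(s)\,ds},\qquad W(t)=\Phi(x(t))-\min\Phi+\tfrac12\|\dot x(t)\|^2 .$$

The energy satisfies $\dot W=-\gamma\|\dot x\|^2$. In the proofs we normalize $\min\Phi=\Phi(0)=0$, and $c,C$ denote positive constants that may change from line to line.

### 1.1. Historical presentation

The damping $\gamma(t)=\alpha/t$ is tied to Nesterov's method, as shown by Su, Boyd and Candès [12]. The values converge at the rate $t^{-2}$ for $\alpha\ge3$ [4, 12], and at the rate $t^{-2\alpha/3}$ for $\alpha\le3$ [1, 5]. Attouch and Cabot [2] extended the first regime to general dampings.

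Two hypotheses have been used to reach the second regime:

$$(F_{\gamma,r})\qquad \dot\gamma(t)+r\gamma(t)^2\le0\quad\text{for almost all large }t,$$

$$(H_{\gamma,r})\qquad \gamma\in C^2\ \text{ and }\ \ddot\gamma(t)\ge2r^2\gamma(t)^3\quad\text{for all large }t .$$

For coercive potentials, Cabot, Engler and Gadat [7, Section 3] derived $W=O(p^{-\min\{r,2/3\}})$ from $(F_{\gamma,r})$. Attouch, Cabot, Chbani and Riahi [3, Theorem 2.1] showed that $(H_{\gamma,r})$ implies $(F_{\gamma,r})$. For $r\le\frac13$, they derived from it $\Phi(x(t))-\min\Phi=O(p^{-2r})$ for every potential. At $r=\frac13$, their estimate of the velocity assumes a bounded trajectory.

Boundedness is a real restriction. Trajectories converge for $\alpha=3$ (Jang and Ryu [8]), but for every $\alpha<3$ they can escape to infinity with a $C^1$ convex function having minimizers (Morteza [9]).

The second derivative of $\gamma$ enters [3] through the choice of a Lyapunov function. It appears neither in the equation nor in the rate, so one may suspect that it can be removed. We determine how far this is possible.

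### 1.2. Presentation of the results

Theorem 2.1 shows that the critical case of [3, Theorem 2.1] can be extended by integrable perturbations of the damping, and no further. Under our standing assumptions on $\gamma$, the rate $O(p^{-2/3})$ holds for all potentials on all Hilbert spaces if and only if $\gamma-\eta\in L^1$ for some nonincreasing $\eta\ge0$ satisfying $(H_{\eta,1/3})$.

Theorems 3.1 and 3.2 show that the best exponent under $(F_{\gamma,r})$ alone is $\min\{2r,\frac12\}$. Thus $(F_{\gamma,r})$ can replace $(H_{\gamma,r})$ in [3, Theorem 2.1] exactly when $r\le\frac14$.

Section 4 contains examples. For instance, the rate $t^{-4/3}$ of the damping $2/t$ fails for the damping $\big(2+\frac1{10}\sin(5\ln t)\big)/t$, although $p(t)\asymp t^2$ in both cases.

The following picture guides the proofs. A ball thrown upward is slow in the middle of its flight, so it saves energy when the friction is concentrated there. In infinite dimension, one convex potential can produce an infinite succession of such flights. To exploit every possible violation of $(H_{\gamma,1/3})$, we obtain the shape of the flights from the Lagrange multiplier of an $L^1$ approximation problem.

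We prescribe the trajectory first and recover the potential by convex interpolation [6, 13]. For constant damping or momentum and strongly convex functions, this technique has been combined with superpositions of spirals by Pasechnyuk-Vilensky and Takáč [10] and by Pokutta and Stellato [11]. The rapid rotation in Appendix A is a variant of that device.

The necessity statement and the optimality of $\frac12$ are proved in $\ell^2$. We do not claim them in finite dimension.

## 2. Rate of convergence of the energy: a necessary and sufficient condition

Our main result is the following.

**Theorem 2.1.** *Let $\gamma:[t_0,+\infty[\to\mathbb R_+$ be nonincreasing and Lipschitz continuous. The following assertions are equivalent.*

*(i) For every Hilbert space, every potential and every solution of $(\mathrm{IGS})_\gamma$, we have $W(t)=O(p(t)^{-2/3})$.*

*(ii) For every potential on $\ell^2$ with globally Lipschitz gradient and every solution of $(\mathrm{IGS})_\gamma$, we have $\Phi(x(t))-\min\Phi=O(p(t)^{-2/3})$.*

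*(iii) There is a nonincreasing $C^2$ function $\eta:[t_0,+\infty[\to\mathbb R_+$ such that*

$$\ddot\eta(t)\ge\tfrac29\eta(t)^3\ \text{ for large }t,\qquad \int_{t_0}^{+\infty}|\gamma(t)-\eta(t)|\,dt<+\infty .$$

*Moreover, if (iii) fails and $\int_{t_0}^t\gamma=O(\ln t)$, then some potential and solution as in (ii) satisfy*

$$\lim_{t\to+\infty}p(t)^{2/3}\big(\Phi(x(t))-\min\Phi\big)=+\infty .$$

Clearly (i) implies (ii). We prove that (iii) implies (i) in Section 2.1, and the remaining assertions in Sections 2.2–2.4. Throughout this section, $A=p^{2/3}$.

### 2.1. Sufficiency

After increasing $t_0$, we may assume that $\ddot\eta\ge\frac29\eta^3$ everywhere. Then $\eta$ and $\dot\eta$ tend to zero, and $\dot\eta^2-\frac19\eta^4$ is nonincreasing. Hence $\dot\eta\le-\frac13\eta^2$, which means that $\theta=\exp(\frac13\int_{t_0}^t\eta)$ is concave.

We use the Lyapunov function of [3] associated with $\eta$:

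$$\mathcal E=\theta^2\Phi(x)+\tfrac12\|z\|^2-\theta\ddot\theta\|x\|^2,\qquad z=\theta\dot x+2\dot\theta x .$$

Its three terms are nonnegative. Since $\dot z=-\theta\nabla\Phi(x)+2\ddot\theta x+(\eta-\gamma)\theta\dot x$, we find

$$\dot{\mathcal E}=2\theta\dot\theta\big(\Phi(x)-\langle\nabla\Phi(x),x\rangle\big)+\tfrac13\theta^2\big(\tfrac29\eta^3-\ddot\eta\big)\|x\|^2+(\eta-\gamma)\langle z,\theta\dot x\rangle .$$

The first two terms are nonpositive.

Let $N(t)=\max_{[t_0,t]}\sqrt{2\mathcal E}$. We have $\frac d{dt}(\theta^2x)=\theta z$, and concavity gives $\dot\theta(t)\int_{t_0}^t\theta\le\frac12\theta(t)^2$. Therefore $\dot\theta\|x\|\le C+\frac12N$, and so $\theta\|\dot x\|\le C+2N$. It follows that

$$N(t)^2\le C+C\int_{t_0}^t|\gamma-\eta|\,(1+N^2)\,ds .$$

By Gronwall's lemma $N$ is bounded, and hence so is $\theta^2W$. Since $\theta^2\asymp A$, this proves (i). ∎

### 2.2. Potentials with a prescribed slow motion

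Given a positive function $N$, let $\mathcal S(N)$ be the set of smooth scalar or vector functions $b$, defined for large $t$, such that

$$\|b^{(j)}(t)\|=O\big(N(t)\,t^{-j/3}\big)\qquad\text{for every }j\ge0 .$$

Products of elements of $\mathcal S(N_1)$ and $\mathcal S(N_2)$ belong to $\mathcal S(N_1N_2)$. If $b>0$ and $b\in\mathcal S(b)$, then $b^s\in\mathcal S(b^s)$ for all real $s$.

We shall use the smooth curve $u:\mathbb R\to L^2(\mathbb R)$ given by $u(\phi)=(2/\pi)^{1/4}e^{-(\,\cdot\,-\phi)^2}$. Its derivatives have constant norms, and

$$\langle u(\phi),u(\phi+\Delta)\rangle=e^{-\Delta^2/2},\qquad |\langle u^{(j)}(\phi),u(\phi+\Delta)\rangle|\le(1+\Delta^2)e^{-\Delta^2/2}\quad(j\le2).\tag{1}$$

In the next statement, $X$ is the slow component of the desired trajectory. The functions $K$, $E$ and $F$ approximate $\|\dot x\|^2$, $W$ and $\Phi(x)$ respectively. The proof is in Appendix A.

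**Proposition 2.1.** *Assume that $\gamma(t)=O(t^{-1}\ln t)$. Let $X$ be a smooth curve in a separable Hilbert space, and let $K$ be a smooth positive function such that $E(t)=\int_t^{+\infty}\gamma K$ is finite and positive. Set*

$$F=E-\tfrac12K,\qquad G=-\ddot X-\gamma\dot X .$$

*Suppose that $K\in\mathcal S(E)$, that $\dot X\in\mathcal S(\sqrt E)$, and that for some $c>0$ and all large $s,t$:*

*(a) $K(t)-\|\dot X(t)\|^2\ge cE(t)$;*

*(b) $F(s)\ge cE(s)+\max\{0,\langle G(t),X(s)\rangle\}$;*

*(c) $K(t)-\|\dot X(t)\|^2+\langle G(t),X(t)\rangle-F(t)\ge t^{-1/4}E(t)$.*

*Then there are a potential $\Phi$ on $\ell^2$ with globally Lipschitz gradient and a solution of $(\mathrm{IGS})_\gamma$ such that $\Phi(x(t))-\min\Phi\sim F(t)$ as $t\to+\infty$.*

### 2.3. Best approximation of the damping

For $t_0\le S<T$, let $\mathcal C(S,T)$ be the set of nonnegative, integrable, convex functions $\eta$ on $]S,T[$ such that $\ddot\eta\ge\frac29\eta^3$ in the sense of distributions. Put

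$$d(S,T)=\inf_{\eta\in\mathcal C(S,T)}\|\gamma-\eta\|_{L^1(S,T)} .$$

By convexity, an $L^1$-bounded sequence in $\mathcal C(S,T)$ is locally uniformly bounded. It therefore has a subsequence that converges locally uniformly, and the limit belongs to $\mathcal C(S,T)$.

The function $a$ constructed below will play the role of $\frac12\|X\|^2$.

**Proposition 2.2.** *Let $\varepsilon=10^{-6}$, and assume that $d(S,T)=\varepsilon$. There is a nonnegative $C^1$ function $a$ with Lipschitz derivative, vanishing outside $]S,T[$, such that*

$$A|\ddot a|\le C\ \text{ a.e.},\qquad A\dot a^2\le Ca,\qquad \gamma^2Aa\le C,\tag{2}$$

*and such that*

$$J_a(t):=-\int_{t_0}^t\gamma A\,(\ddot a+\gamma\dot a)\,ds$$

*satisfies $J_a\ge-C$ and $J_a(T)\ge\varepsilon/4$. Here $C$ is an absolute constant.*

**Proof.** *Step 1: a bounded minimizer.* Let $\varphi(y)=\sqrt{y^2+\tau^2}$, where $\tau=\varepsilon/(2(T-S))$. By the compactness just noted and Fatou's lemma, $\int_S^T\varphi(\gamma-\eta)$ has a minimizer $\eta$ in $\mathcal C(S,T)$.

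We may take $\eta$ bounded. Indeed, suppose that it is unbounded near $T$. Choose $s$ such that $\eta(s)>\gamma(S)$ and the right derivative of $\eta$ at $s$ is positive. Let $\zeta$ solve $\ddot\zeta=\frac29\zeta^3$ with these Cauchy data. Comparison of the corresponding integral relations gives $\gamma<\zeta\le\eta$ to the right of $s$.

Since $\dot\zeta^2-\frac19\zeta^4$ is constant, a blow-up would force $\int\zeta=+\infty$. Thus $\zeta$ is bounded on $[s,T]$, and replacing $\eta$ by $\zeta$ there gives another minimizer. The endpoint $S$ is treated in the same way. So $\eta$ extends continuously to $[S,T]$.

Put $h=\gamma-\eta$. The inequalities $|y|\le\varphi(y)\le|y|+\tau$ and $y\varphi'(y)\ge|y|-\tau$ yield

$$\varepsilon\le\int_S^T|h|\le2\varepsilon,\qquad \int_S^Th\,\varphi'(h)\ge\frac\varepsilon2 .\tag{3}$$

*Step 2: the multiplier.* Let $\mathcal Lw=-\ddot w+\frac23\eta^2w$, and define $w\in C^2([S,T])$ by

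$$\mathcal Lw=\varphi'(h),\qquad w(T)=\dot w(T)=0 .$$

Let $\mu$ be the nonnegative measure $\ddot\eta-\frac29\eta^3$. We claim that

$$w(S)=\dot w(S)=0,\qquad w\ge0,\qquad \mu=0\ \text{ on }\{w>0\}.\tag{4}$$

Take $c_0,c_1\in\mathbb R$ and a signed measure $\nu$, compactly supported in $]S,T[$, with $\mu+\nu\ge0$. For small $\lambda>0$, consider

$$\ddot z_\lambda=\tfrac29\big((\eta+z_\lambda)_+^3-\eta^3\big)+\lambda\nu,\qquad z_\lambda(S)=\lambda c_0,\quad\dot z_\lambda(S)=\lambda c_1 .$$

Since $\eta$ is bounded, the implicit function theorem applies to the integral form of this problem. It gives $z_\lambda=\lambda z+o(\lambda)$ uniformly on $[S,T]$, where $\mathcal Lz=-\nu$, $z(S)=c_0$ and $\dot z(S)=c_1$.

The function $(\eta+z_\lambda)_+$ belongs to $\mathcal C(S,T)$, and it is at least as close to $\gamma$ as $\eta+z_\lambda$ is. Hence $\int\varphi(h-z_\lambda)\ge\int\varphi(h)$. Dividing the difference by $\lambda$ and letting $\lambda\to0$, we obtain

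$$0\ge\int_S^Tz\,\mathcal Lw=c_0\dot w(S)-c_1w(S)-\int w\,d\nu .$$

The three assertions of (4) follow by taking successively $\nu=0$, a Dirac mass, and the restriction of $-\mu$ to a compact interval. We extend $w$ by zero to $\mathbb R$.

*Step 3: universal bounds.* We show that

$$\eta^2w\le\tfrac92,\qquad|\dot\eta|\,w\le\tfrac32\qquad\text{on }\{w>0\}.\tag{5}$$

Let $]s_1,s_2[$ be a component of this set. By (4), $w$ and $\dot w$ vanish at both endpoints, and $\ddot\eta=\frac29\eta^3$ in between. Thus $\dot\eta^2=\frac19\eta^4+k$ for a constant $k$. Recall that $|\mathcal Lw|\le1$.

If $k\le0$, then either $\eta\equiv0$ or $\eta>0$ on $[s_1,s_2]$. In the latter case,

$$\mathcal L(\eta^{-2})=\tfrac{10}9-6\dot\eta^2\eta^{-4}\ge\tfrac49 .$$

The maximum principle gives $w\le\frac94\eta^{-2}$. Since $|\dot\eta|\le\frac13\eta^2$, (5) follows.

If $k>0$, then after reversing time if necessary we may assume that $\xi=-\dot\eta$ is positive. We have $\mathcal L\xi=0$, so $\frac d{dt}(\xi\dot w-\dot\xi w)=-\xi\,\mathcal Lw$. Integration from $s_2$ gives $|\xi\dot w-\dot\xi w|\le\eta$. Integration of $\frac d{dt}(w/\xi)$ from $s_1$ then gives

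$$w(t)\le\xi(t)\int_{s_1}^t\eta(s)\,\xi(s)^{-2}\,ds .$$

Substitute $y=\frac13(\eta(s)^2-\eta(t)^2)$. Since $\xi(s)^2\ge\xi(t)^2+y^2$, we get

$$w(t)\le\tfrac32\,\xi(t)\int_0^{+\infty}\big(\xi(t)^2+y^2\big)^{-3/2}dy=\frac3{2\xi(t)} .$$

As $\eta^2\le3\xi$, this proves (5).

From (5) we get $|\ddot w|\le4$. Because $w\ge0$ on $\mathbb R$, Taylor's formula then yields $\dot w^2\le8w$. In particular $\sqrt w$ is $\sqrt2$-Lipschitz.

Next we use the monotonicity of $\gamma$ to show that

$$|h|\sqrt w\le5\sqrt\varepsilon .\tag{6}$$

Fix $t$ with $l=\sqrt{w(t)}>0$. On $[t-\frac l4,t+\frac l4]$ we have $w\ge l^2/4$, and hence $\dot h\le|\dot\eta|\le6/l^2$. Integrate $|h|$ over an interval of length $l\sqrt\varepsilon$ that ends at $t$ if $h(t)>0$, and starts at $t$ otherwise. By (3), this gives $2\varepsilon\ge l\sqrt\varepsilon\,|h(t)|-3\varepsilon$, which is (6).

*Step 4: the function $a$.* On $[S,T]$, set

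$$R=\exp\Big(\tfrac23\int_S^th\Big),\qquad a=\frac{Rw}A,\qquad m=\dot w-\tfrac23\eta w,$$

and extend $a$ by zero. Then $e^{-2\varepsilon}\le R\le e^{2\varepsilon}$ and $|m|\le5\sqrt w$. Moreover,

$$A\dot a=Rm,\qquad A\ddot a=R\big(\dot m-\tfrac23\eta m\big).$$

Thus (2) follows from Step 3.

On $\{w>0\}$, define

$$P=\dot m+\tfrac13\eta m,\qquad Z=\eta\dot w-\dot\eta w-\tfrac13\eta^2w,$$

and let $Z=0$ elsewhere. Using $\ddot\eta=\frac29\eta^3$, one checks on $\{w>0\}$ that

$$A(\ddot a+\gamma\dot a)=R(P+hm),\qquad\dot Z=\eta P,\qquad\tfrac23Z-P-\eta m=\mathcal Lw .$$

Since $\gamma=\eta+h$, these identities combine into

$$-\gamma A(\ddot a+\gamma\dot a)=R\big(h\,\mathcal Lw-h^2m\big)-\frac d{dt}(RZ).$$

The function $Z$ tends to zero at the endpoints of each component, and $|Z|\le9$. Almost everywhere on $\{w=0\}$, the functions $m$, $\mathcal Lw$, $\dot a$ and $\ddot a$ vanish. Summing over the components, we obtain

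$$J_a(t)=\int_S^tR\big(h\varphi'(h)-h^2m\big)\,ds-R(t)Z(t),\qquad t\in[S,T].$$

Here $h\varphi'(h)\ge0$, and $|hm|\le25\sqrt\varepsilon$ by (6). With (3), this gives $J_a\ge-10$ and

$$J_a(T)\ge\tfrac12e^{-2\varepsilon}\varepsilon-50\,e^{2\varepsilon}\varepsilon^{3/2}\ge\tfrac\varepsilon4 .\qquad∎$$

### 2.4. Necessity

Assume that (iii) fails. We construct a counterexample to (ii).

*Step 1: large dampings.* Take $\Phi(x)=\frac12\sum_{n\ge1}4^{-n}x_n^2$ on $\ell^2$, with $x_n(t_0)=2^{-n}$ and $\dot x(t_0)=0$. The energy of each coordinate is nonincreasing, so $|\dot x_n|\le4^{-n}$. Thus $x_n(t)\ge2^{-n-1}$ for $t-t_0\le2^{n-1}$, and $\Phi(x(t))\ge ct^{-4}$ for large $t$. This disproves (ii) unless $A=O(t^4)$.

From now on, we therefore assume that $\int_{t_0}^t\gamma=O(\ln t)$. Monotonicity and an integration by parts give

$$\gamma(t)=O(t^{-1}\ln t),\qquad\int^{+\infty}t^{1/2}|\dot\gamma(t)|\,dt<+\infty .\tag{7}$$

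*Step 2: infinitely many intervals.* We claim that for every $S\ge t_0$ there is $T>S$ with $d(S,T)=\varepsilon$.

The map $\eta\mapsto(T-S)\,\eta(S+(T-S)\,\cdot\,)$ is an $L^1$ isometry that sends $\mathcal C(S,T)$ onto $\mathcal C(0,1)$. Hence $d(S,\cdot)$ is continuous, and it tends to zero as $T\downarrow S$. If the claim were false, we would have $d(S,T)<\varepsilon$ for all $T$.

A diagonal extraction would then give a nonnegative convex function $\zeta$ on $]S,+\infty[$ with $\ddot\zeta\ge\frac29\zeta^3$ and $\gamma-\zeta\in L^1$. Since $\gamma$ is bounded, $\zeta$ would be nonincreasing. Average the translates $\zeta(\cdot+s)$ against a smooth probability density supported in $[S-t_0+1,S-t_0+2]$. By Jensen's inequality, the resulting function $\eta$ satisfies $\ddot\eta\ge\frac29\eta^3$. By monotonicity, $\eta-\zeta$ is integrable at infinity. So (iii) would hold, and the claim is proved.

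Apply Proposition 2.2 on a sequence of disjoint intervals tending to infinity, and add the resulting functions. We obtain a function $a\ge0$ that satisfies (2) and

$$\lim_{t\to+\infty}J_a(t)=+\infty .$$

*Step 3: regularization.* All estimates below concern large $t$. Put $l=\sqrt{Aa+t}$. By (2) and (7),

$$\dot l=O(1),\qquad\sqrt t\le l\le Ct,\qquad\gamma l=O(1),\qquad \dot a=O(l/A).$$

In particular, $l(s)/l(t)$ and $A(s)/A(t)$ tend to $1$, uniformly for $|s-t|\le4t^{1/3}$.

For $\chi\in C_c^\infty(]-1,1[)$, let $M_\chi b(t)=\int b(t+yt^{1/3})\chi(y)\,dy$. Then

$$\frac d{dt}M_\chi b=-t^{-1/3}M_{\chi'}b-\frac1{3t}M_{(y\chi)'}b=M_\chi\dot b+\tfrac13t^{-2/3}M_{y\chi}\dot b,\tag{8}$$

where the last expression applies when $b$ is locally Lipschitz. By the first equality, $M_\chi b\in\mathcal S(N)$ whenever $\sup_{|s-t|\le t^{1/3}}|b(s)|=O(N(t))$. We fix a probability density $\chi$ and write $M=M_\chi$.

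Set $\bar a=M(a+t/A)$, so that $\bar a\sim l^2/A$. We have $\frac d{dt}(t/A)=O(A^{-1}\ln t)$, and (8) shows that $\dot{\bar a}-M\dot a\in\mathcal S(t^{1/3}/A)$. Together with (2) and (8), this yields

$$\bar a\in\mathcal S(l^2/A),\quad\dot{\bar a}\in\mathcal S(l/A),\quad\ddot{\bar a}\in\mathcal S(1/A),\quad \delta:=\dot{\bar a}-\dot a=O(t^{1/3}/A).\tag{9}$$

By (7), the quantity

$$\int^t\gamma A(\dot\delta+\gamma\delta)=\big[\gamma A\delta\big]^t+\int^t\big(\tfrac13\gamma^2-\dot\gamma\big)A\delta$$

is bounded. So replacing $a$ by $\bar a$ changes $J_a$ by a bounded amount.

We also need a smooth majorant of $b=\gamma\dot{\bar a}+t^{-1/6}/A$. This function satisfies $b=O(1/A)$ and $A|\dot b|\le C(t|\dot\gamma|+\gamma+t^{-1})$. Let $b^*(t)=\max_{|s-t|\le2t^{1/3}}b(s)$. Then

$$0\le Mb^*(t)-b(t)\le\int_{|s-t|\le4t^{1/3}}|\dot b(s)|\,ds .$$

Fubini's theorem and (7) give

$$\int^{+\infty}\gamma A\,(Mb^*-b)\le C\int^{+\infty}s^{-2/3}\ln s\,\big(s|\dot\gamma|+\gamma+s^{-1}\big)\,ds<+\infty .$$

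Also $\int^{+\infty}t^{-1/6}\gamma<+\infty$. Consequently $q=\ddot{\bar a}+Mb^*$ belongs to $\mathcal S(1/A)$ and satisfies, for a fixed large $t_1$,

$$q\ge\ddot{\bar a}+\gamma\dot{\bar a}+\frac{t^{-1/6}}A,\qquad U(t):=-\frac23\int_{t_1}^t\gamma Aq\longrightarrow+\infty .\tag{10}$$

*Step 4: the energy.* We have $U=O(\ln A)=O(\ln t)$. Hence $A\to+\infty$, and $E_0=U/A$ satisfies

$$E_0\to0,\qquad 1/A=o(E_0),\qquad\dot E_0=-\tfrac23\gamma(E_0+q).$$

In particular $\dot E_0=O(\gamma E_0)$, so that $ME_0=E_0(1+O(t^{-1/2}))$. Define

$$K=\tfrac23(ME_0+q)\in\mathcal S(E_0).$$

Then $\gamma K=-\dot E_0\,(1+O(t^{-1/2}))$. With the notation of Proposition 2.1, it follows that

$$E=E_0\big(1+O(t^{-1/2})\big),\qquad K\sim\tfrac23E,\qquad F\sim\tfrac23E .$$

*Step 5: the slow curve.* Set

$$X=\rho\,u(\phi),\qquad\rho=\sqrt{2\bar a},\qquad\dot\phi=M(1/l).$$

By (8) and (9), we have

$$\rho\asymp lA^{-1/2},\quad\dot\rho\in\mathcal S(A^{-1/2}),\quad\ddot\rho=O\Big(\frac1{A\rho}\Big),\quad\dot\phi\sim\frac1l,\quad\dot\phi\in\mathcal S(1/l),\quad\ddot\phi=O(l^{-2}).$$

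Since $l\ge\sqrt t$, it follows that $\dot X\in\mathcal S(A^{-1/2})\subset\mathcal S(\sqrt E)$. Condition (a) holds because $1/A=o(E)$.

The vector $G$ is a combination of $u(\phi)$, $u'(\phi)$ and $u''(\phi)$, with coefficients that are $O(1/(A\rho))$. Moreover $|\frac d{dt}\ln(A\rho)|\le C\dot\phi$. With $\Delta=\phi(s)-\phi(t)$, (1) therefore gives

$$|\langle G(t),X(s)\rangle|\le\frac C{A(s)}\,e^{C|\Delta|}(1+\Delta^2)e^{-\Delta^2/2}\le\frac C{A(s)} .$$

This proves (b).

Finally, $\frac12\|X\|^2=\bar a$, so $\langle G,X\rangle=\|\dot X\|^2-\ddot{\bar a}-\gamma\dot{\bar a}$. By (10), the left side of (c) equals

$$\tfrac32K-E-\ddot{\bar a}-\gamma\dot{\bar a}\ \ge\ ME_0-E+\frac{t^{-1/6}}A\ \ge\ \Big(\frac{c\,t^{-1/6}}{\ln t}-Ct^{-1/2}\Big)E .$$

So (c) holds. Proposition 2.1 provides a potential and a solution with

$$A(t)\big(\Phi(x(t))-\min\Phi\big)\sim\tfrac23U(t)\longrightarrow+\infty .$$

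This completes the proof of Theorem 2.1. ∎

**Remark 2.1.** Taking $\eta=\gamma$ shows that the boundedness assumption in the velocity estimate of [3, Theorem 2.1] can be dropped at $r=\frac13$.

**Remark 2.2.** Along a *bounded* trajectory, $(F_{\gamma,1/3})$ is enough for $W=O(p^{-2/3})$. Indeed, with $\theta=p^{1/3}$, the computation of Section 2.1 gives

$$\frac d{dt}\Big(\theta^2\Phi(x)+\tfrac12\|z\|^2\Big)\le2|\ddot\theta|\,\|x\|\,\|z\| .$$

Here $\ddot\theta$ is integrable, because $\theta$ is nondecreasing and eventually concave. So, under $(F_{\gamma,1/3})$, every counterexample to (ii) is unbounded.

## 3. Rate of decay of the energy under the first-order condition

We now assume only $(F_{\gamma,r})$. In place of a Lyapunov function, we use a multiplier that depends on the final time.

### 3.1. An integral estimate

**Proposition 3.1.** *Assume $(F_{\gamma,r})$ with $0<r\le\frac14$. Then, for every potential and every solution of $(\mathrm{IGS})_\gamma$,*

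$$\sup_{T\ge t_0}\int_{t_0}^Tp^r\Big(\tfrac12W-\|\dot x\|^2\Big)dt<+\infty .$$

**Proof.** After increasing $t_0$, the function $\theta=p^r$ is concave. Convexity of $\Phi$ gives

$$W\le\tfrac32\|\dot x\|^2-\frac d{dt}\langle x,\dot x\rangle-\gamma\langle x,\dot x\rangle .\tag{11}$$

Let $t_1=t_0+1$ and $T>t_1$. The constants below do not depend on $T$. Put

$$I=\int_{t_0}^T\theta,\qquad y=\frac1I\int_{t_0}^t\theta\in[0,1],\qquad v=\frac1{4-3y}\in\big[\tfrac14,1\big].$$

A prime denotes $d/dy$, so that $v'=3v^2$ and $\int_0^1v^2\,dy=\frac14$. Both $W$ and $1-v^2$ are nonincreasing. Chebyshev's integral inequality in the variable $y$ therefore gives

$$\frac12\int_{t_0}^T\theta W\,dt\le\frac23\int_{t_0}^T\theta(1-v^2)W\,dt .\tag{12}$$

Multiply (11) by $\frac23\theta(1-v^2)$, which vanishes at $T$, and integrate by parts on $[t_1,T]$. Since $\gamma\theta=\dot\theta/r$, the coefficient of $\langle x,\dot x\rangle$ in the resulting integral is

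$$-\tfrac23\theta\,\frac{d(v^2)}{dt}-2\dot\theta(1-v^2)-\tfrac23\big(\tfrac1r-4\big)\dot\theta(1-v^2).$$

The function $\dot\theta(1-v^2)$ is nonnegative and nonincreasing, and $\langle x,\dot x\rangle=\frac d{dt}\frac12\|x\|^2$. A further integration by parts shows that the last term contributes at most $C$.

Regard $\Pi=\theta^2$ as a function of $y$, so that $\Pi'=2I\dot\theta$, and let $y_1=y(t_1)$. Combining the above with (12), we obtain

$$\int_{t_0}^T\theta\Big(\tfrac12W-\|\dot x\|^2\Big)dt\le C-\frac1I\int_{y_1}^1\Big((\Pi-y\Pi')\,Q_1+\Pi'\,Q_2\Big)dy,\tag{13}$$

where

$$Q_1=v^2\|x'\|^2+4v^3\langle x,x'\rangle,\qquad Q_2=yQ_1+(1-v^2)\langle x,x'\rangle .$$

The function $\Pi$ is positive, nondecreasing and concave in $y$. Hence the coefficients $\Pi-y\Pi'$ and $\Pi'$ are nonnegative.

We now bound $Q_1$ and $Q_2$ from below by derivatives. Note that $y=(4v-1)/(3v)$, and set

$$k_1=\frac{4v^3(1-v)}{4v-1},\qquad k_2=\tfrac12(1-v^2)+\tfrac16v^2(4v-1)(1-v).$$

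Direct computation gives

$$Q_1-(k_1\|x\|^2)'=\Big\|vx'+\frac{6v^2(2v-1)}{4v-1}\,x\Big\|^2,$$

$$Q_2-(k_2\|x\|^2)'=\tfrac13v(4v-1)\|x'\|^2+\tfrac13v^2(4v-1)(3+v)\langle x,x'\rangle+\tfrac12v^3(16v^2-15v+8)\|x\|^2 .$$

The discriminant of the second form is $-\frac19v^4(4v-1)$ times

$$6(16v^2-15v+8)-(4v-1)(3+v)^2\ \ge\ 96v^2-154v+64\ >\ 0 .$$

So both forms are nonnegative. Furthermore $k_2\le1$, and

$$k_2-yk_1=\tfrac16(1-v)\big(1+(1-v)(2+5v-4v^2)\big)\ge0 .$$

Let $k=(\Pi-y\Pi')k_1+\Pi'k_2$. Then $k(1)=0$ and $k\le\Pi/y$. Almost everywhere,

$$(\Pi-y\Pi')Q_1+\Pi'Q_2\ \ge\ (k\|x\|^2)'-\Pi''(k_2-yk_1)\|x\|^2\ \ge\ (k\|x\|^2)' .$$

The right side of (13) is thus at most $C+\theta(t_1)^2\|x(t_1)\|^2/\int_{t_0}^{t_1}\theta$, which does not depend on $T$. ∎

### 3.2. Rate of decay of the energy

**Theorem 3.1.** *Let $\gamma\ge0$ be nonincreasing and Lipschitz continuous, and assume $(F_{\gamma,r})$ for some $r>0$. Then, for every potential and every solution of $(\mathrm{IGS})_\gamma$,*

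$$W(t)=O\big(p(t)^{-\min\{2r,\,1/2\}}\big).$$

*If $r<\frac14$, then $\int_{t_0}^{+\infty}\gamma p^{2r}W<+\infty$. If in addition $\int_{t_0}^{+\infty}\gamma=+\infty$, then $W=o(p^{-2r})$.*

**Proof.** For $r\ge\frac14$, $(F_{\gamma,r})$ implies $(F_{\gamma,1/4})$. So we may assume that $r\le\frac14$, and that $\theta=p^r$ is concave on $[t_0,+\infty[$. Let $B(T)$ denote the integral in Proposition 3.1. Then

$$\frac d{dt}(\theta^2W)+\big(\tfrac12-2r\big)\gamma\theta^2W=\gamma\theta\,\dot B .$$

The function $\gamma\theta$ is nonnegative and nonincreasing. An integration by parts gives $\int_{t_0}^T\gamma\theta\dot B\le\gamma(t_0)\sup B$, which proves the first two assertions.

If $r<\frac14$, the derivative of $\theta^2W$ is bounded above by the integrable function $2r\gamma\theta^2W$. So $\theta^2W$ has a limit, and this limit must be zero when $\gamma\notin L^1$. ∎

### 3.3. Optimality of the exponent

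**Theorem 3.2.** *Let $r>0$ and $\kappa>\min\{2r,\frac12\}$. There exist a positive, decreasing, Lipschitz and $C^\infty$ damping on $[1,+\infty[$ satisfying $(F_{\gamma,r})$, a potential, and a solution of $(\mathrm{IGS})_\gamma$ such that*

$$\lim_{t\to+\infty}p(t)^\kappa\big(\Phi(x(t))-\min\Phi\big)=+\infty .$$

*For $r\le\frac14$ one can take $\mathcal H=\mathbb R$. For $\kappa>\frac12$ one can take $\mathcal H=\ell^2$ and $\nabla\Phi$ globally Lipschitz.*

**Proof.** The case $r\le\frac14$ is covered by a known example [4], recalled in [3]. For $\gamma=1/(rt)$ and small $s>0$, the function $x=t^{-s}$ solves the equation with $\Phi=c|x|^{2+2/s}$ and a suitable $c>0$. Then $\Phi(x(t))=c\,p(t)^{-2r(1+s)}$.

Now let $\kappa>\frac12$, and fix $0<\varepsilon<\frac1{10}$ with $\frac12+3\varepsilon<\kappa$.

*Step 1: the damping.* For $\Lambda>1$ and $t\in[1,\Lambda]$, write $y=(t-1)/(\Lambda-1)$. Consider the function equal to $1$ for $y<\frac34$ and to $1/\Lambda$ for $y\ge\frac34$. Extend it to $]0,+\infty[$ by the rule

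$$\gamma_0(\Lambda t)=\gamma_0(t)/\Lambda .\tag{14}$$

The extension is nonincreasing. The mean of $2(1-2y)^2$ over $[0,\frac34]$ is $\frac12$. Hence, for $\Lambda$ large enough,

$$\int_1^\Lambda2(1-2y)^2\gamma_0\,dt<\big(\tfrac12+\varepsilon\big)\int_1^\Lambda\gamma_0\,dt .\tag{15}$$

Fix such a $\Lambda$. Mollify in the variable $\ln t$, and add a small positive multiple of $1/t$. We obtain a smooth positive function, still denoted $\gamma_0$, which satisfies (14), (15) and $\dot\gamma_0<0$. By (14), $\gamma=\beta\gamma_0$ satisfies $(F_{\gamma,r})$ for all small $\beta>0$.

*Step 2: flights without friction.* Let $\zeta_0$ be the concave parabola that vanishes at $1$ and $\Lambda$ and has $\dot\zeta_0(1)^2=2-2\varepsilon$. With $g_0=-\ddot\zeta_0$, we have $\dot\zeta_0^2+2g_0\zeta_0=2-2\varepsilon$.

Choose a smooth convex function $\Theta$, vanishing on a neighborhood of $]-\infty,0]$, such that

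$$\Theta'(s)=1\ \text{ for }s\ge\frac\varepsilon{5g_0},\qquad s\,\Theta''(s)\le\frac\varepsilon{10}\ \text{ for all }s .$$

It suffices to let $\Theta'$ increase slowly enough as a function of $\ln s$. The function $\zeta=\Theta(\zeta_0)$ vanishes near $1$ and $\Lambda$. On $[1,\Lambda]$ it is nonnegative and satisfies

$$\zeta_0-\frac\varepsilon{5g_0}\le\zeta\le\zeta_0,\qquad\dot\zeta^2+2g_0\zeta\le2-2\varepsilon,\qquad\ddot\zeta\ge-g_0,\qquad\zeta(\ddot\zeta+g_0)\le\frac{2\varepsilon}5 .$$

The last two bounds follow from $\ddot\zeta+g_0=\Theta''(\zeta_0)\dot\zeta_0^2+g_0(1-\Theta'(\zeta_0))$.

Let $(e_n)$ be an orthonormal sequence. For $t\in[\Lambda^n,\Lambda^{n+1}]$, put

$$X_0(t)=\Lambda^n\zeta(\Lambda^{-n}t)\,e_n,\qquad F_0(t)=g_0\zeta(\Lambda^{-n}t)+\tfrac\varepsilon2,\qquad K_0=2-2F_0 .$$

These functions are smooth. The preceding bounds give, for all $s,t\ge1$,

$$\begin{gathered}K_0-\|\dot X_0\|^2\ge\varepsilon,\qquad F_0(s)\ge\tfrac\varepsilon2+\max\{0,-\langle\ddot X_0(t),X_0(s)\rangle\},\\ K_0-\|\dot X_0\|^2-\langle\ddot X_0,X_0\rangle-F_0\ge\tfrac\varepsilon{10}.\end{gathered}\tag{16}$$

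They also give $K_0\le\dot\zeta_0^2+2\varepsilon\le2(1-2y)^2+2\varepsilon$ on $[1,\Lambda]$.

*Step 3: weak friction.* Take $\gamma=\beta\gamma_0$, and set

$$E=\exp\Big(-\int_1^t\gamma K_0\Big),\qquad K=EK_0,\qquad X=\sqrt E\,X_0 .$$

Then $E=\int_t^{+\infty}\gamma K$ and $F=EF_0$. By scaling, each differentiation gains a factor $1/t$, so $K\in\mathcal S(E)$ and $\dot X\in\mathcal S(\sqrt E)$. Uniformly in $t$, we have

$$\|X_0\|=O(t),\qquad\dot X=\sqrt E\,\big(\dot X_0+O(\beta)\big),\qquad G=\sqrt E\,\big(-\ddot X_0+O(\beta/t)\big).$$

If $s$ and $t$ belong to the same interval $[\Lambda^n,\Lambda^{n+1}]$, then $E(t)/E(s)=1+O(\beta)$. Otherwise $\langle G(t),X(s)\rangle=0$. Thus, for small $\beta$, (16) implies conditions (a), (b) and (c) of Proposition 2.1.

We obtain a solution with $\Phi(x(t))-\min\Phi\sim EF_0\ge\frac\varepsilon2E$. By (14), (15) and the bound on $K_0$, we have $E\ge c\,p^{-1/2-3\varepsilon}$. Since $p\to+\infty$, the conclusion follows. ∎

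## 4. Some particular cases

### 4.1. Case $\gamma(t)=b(\ln t)/t$ with $b$ periodic

In this class, the hypothesis of [3] is necessary exactly as it stands.

**Corollary 4.1.** *Let $b\ge0$ be periodic and of class $C^2$, with $b'\le b$, and let $\gamma(t)=b(\ln t)/t$ for $t\ge1$. If*

$$b''-3b'+2b\ge\tfrac29b^3\quad\text{on }\mathbb R,\tag{17}$$

*then $W=O(p^{-2/3})$ for all potentials and solutions. If (17) fails at some point, then $p^{2/3}(\Phi(x(t))-\min\Phi)\to+\infty$ for some potential on $\ell^2$ with globally Lipschitz gradient and some solution.*

**Proof.** Inequality (17) is $(H_{\gamma,1/3})$, so the first assertion follows from Theorem 2.1. If (17) fails, then $\gamma\notin\mathcal C(S,T)$ for some $S<T$. This set is closed in $L^1$, so $d(S,T)>0$. If $\ln\Lambda>0$ is a period of $b$, scaling gives $d(\Lambda^nS,\Lambda^nT)=d(S,T)$ for all $n\ge0$. Infinitely many of these intervals are pairwise disjoint, so (iii) fails. Since $\int_1^t\gamma=O(\ln t)$, the last assertion of Theorem 2.1 applies. ∎

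For example, take $b(s)=2+\frac1{10}\sin5s$. The damping is decreasing and convex, it satisfies $(F_{\gamma,1/3})$, and $p\asymp t^2$. Where $\sin5s=1$, the two sides of (17) are $1.7$ and $2.058$. Hence there is a trajectory with $t^{4/3}(\Phi(x(t))-\min\Phi)\to+\infty$.

### 4.2. Case $\gamma(t)=\frac3t+\frac1{t(\ln t)^\beta}$, $\beta>0$

If $\beta>1$, then (iii) holds with $\eta=3/t$, and $W=O(t^{-2})$. On the other hand, every $\eta$ as in (iii) eventually satisfies $\dot\eta\le-\frac13\eta^2$, so that $\eta\le3/t+O(t^{-2})$. Thus the rate $O(p^{-2/3})$ holds for all potentials exactly when $\beta>1$.

The table collects the results, for nonnegative, nonincreasing, Lipschitz dampings.

| Assumption on $\gamma$ | Trajectories | Decay of $W$ | Comment |
|---|---|---|---|
| $(H_{\gamma,1/3})$ up to an $L^1$ term | all | $O(p^{-2/3})$ | the assumption is necessary in $\ell^2$ |
| $(F_{\gamma,r})$, $r\le\frac14$ | all | $O(p^{-2r})$ | the exponent is optimal in $\mathbb R$ |
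| $(F_{\gamma,r})$, $r\ge\frac14$ | all | $O(p^{-1/2})$ | the exponent is optimal in $\ell^2$ |
| $(F_{\gamma,1/3})$ | bounded | $O(p^{-2/3})$ | see Remark 2.2 |

## Appendix A

We use the following extension theorem.

**Theorem A.1** (Azagra and Mudarra [6]). *Let $(x_i,f_i,g_i)$ be an arbitrary nonempty family in $\mathcal H\times\mathbb R\times\mathcal H$. Suppose that, for some $L>0$ and all $i,j$,*

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2 .$$

*Then there is a convex differentiable $\Phi:\mathcal H\to\mathbb R$ with Lipschitz gradient such that $\Phi(x_i)=f_i$ and $\nabla\Phi(x_i)=g_i$ for all $i$.*

The points $x_i$ need not be distinct, since the inequalities force equal data at equal points.

**Proof of Proposition 2.1.** The kinetic energy not carried by $X$ will be stored in a rapid rotation. Set

$$V=\big(K-\|\dot X\|^2\big)^{1/2},\quad\omega=t^{-1/6},\quad\psi=\tfrac65t^{5/6},\quad\sigma=V/\omega,\quad Y=\sigma\,u(\psi).$$

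Thus $\dot\psi=\omega$. By (a), $V\asymp\sqrt E$ and $V\in\mathcal S(V)$. For $1\le j\le3$, Leibniz's rule gives

$$Y^{(j)}=V\omega^{j-1}\Big(u^{(j)}(\psi)+\sum_{i<j}O(t^{-1/6})\,u^{(i)}(\psi)\Big).\tag{18}$$

The curve $x=(X,Y)$ lies in a Hilbert space isometric to $\ell^2$. Define

$$g=-\ddot x-\gamma\dot x=(G,g_Y),\qquad f(t)=\int_t^{+\infty}\gamma\|\dot x\|^2-\tfrac12\|\dot x(t)\|^2,\qquad e=\langle g,x\rangle-f .$$

Then $\dot f=\langle g,\dot x\rangle$ and $\|g\|^2=O(t^{-1/3}E)$. By (1), we have

$$\|\dot x\|^2=K+\dot\sigma^2,\qquad\langle g_Y,Y\rangle=V^2-\sigma\ddot\sigma-\gamma\sigma\dot\sigma .$$

The terms $\dot\sigma^2$, $\sigma\ddot\sigma$ and $\gamma\sigma\dot\sigma$ are all $O(t^{-1/3}K)$. Using (b) and (c), we deduce that, for large $t$,

$$f=F+O(t^{-1/3}E),\qquad f\ge\|g\|^2,\qquad e\ge\tfrac12t^{-1/4}E\ge\|g\|^2 .\tag{19}$$

We apply Theorem A.1 to the triples $(x(t),f(t),g(t))$ for large $t$, together with $(0,0,0)$. The inequalities that involve the latter are contained in (19). It remains to find $L$ such that, for all large $s$ and $t$,

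$$D(s,t):=f(s)-f(t)-\langle g(t),x(s)-x(t)\rangle\ge\frac1{2L}\|g(s)-g(t)\|^2 .\tag{20}$$

Put $\Delta=\psi(s)-\psi(t)$. We distinguish three ranges of $\Delta$.

*Large $|\Delta|$.* For large times we have $|\frac d{dt}\ln(V\omega)|\le\dot\psi$. Hence $V(t)\omega(t)\le\exp(|\Delta|)\,V(s)\omega(s)$. From (1) and (18) we get

$$|\langle g_Y(t),Y(s)\rangle|\le C\,E(s)(1+\Delta^2)\exp\big(|\Delta|-\tfrac12\Delta^2\big).$$

Fix $\Delta_1$ so that this is at most $\frac c4E(s)$ when $|\Delta|\ge\Delta_1$, where $c$ is the constant in (b). For such $\Delta$, (b) and (19) give

$$D(s,t)=f(s)+e(t)-\langle G(t),X(s)\rangle-\langle g_Y(t),Y(s)\rangle\ge\tfrac c2E(s)+e(t)\ge\|g(s)\|^2+\|g(t)\|^2 .$$

So (20) holds with $L=1$.

In the two remaining ranges, $|\Delta|\le\Delta_1$, and therefore $|s-t|=O(t^{1/6})$. Between $t$ and $s$, the relative variations of $V$ and $\omega$ are $o(1)$, and $\dot X$ varies by $o(V)$. Below, $V$ stands for $V(t)$.

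*Small $|\Delta|$.* Almost everywhere, $\dot g=-\dddot x-\gamma\ddot x+|\dot\gamma|\dot x$. We have $\|u'\|^2=1$ and $-\langle u''',u'\rangle=3$, while $\dddot X$ and $\gamma\ddot x$ are $o(V\omega^2)$. By (18), there is $\Delta_0\in\,]0,\Delta_1[$ with the following property. If $|\Delta|\le\Delta_0$ and $t$ is large, then for all $\tau,\tau'$ between $t$ and $s$,

$$\langle\dot x(\tau'),\dot x(\tau)\rangle\ge\tfrac12V^2,\qquad-\langle\dddot x(\tau')+\gamma(\tau')\ddot x(\tau'),\dot x(\tau)\rangle\ge\tfrac12V^2\omega(\tau')^2 .$$

Let $\lambda=\omega^2+|\dot\gamma|$, which is bounded because $\gamma$ is Lipschitz. Then

$$D(s,t)=\int_t^s\!\!\int_t^\tau\langle\dot g(\tau'),\dot x(\tau)\rangle\,d\tau'd\tau\ge\frac{V^2}2\int_t^s\!\!\int_t^\tau\lambda(\tau')\,d\tau'd\tau .$$

On the other hand, $\|\dot g\|\le CV\lambda$, so that

$$\|g(s)-g(t)\|^2\le CV^2\Big(\int_t^s\lambda\Big)^2\le2CV^2\|\lambda\|_\infty\int_t^s\!\!\int_t^\tau\lambda(\tau')\,d\tau'd\tau .$$

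This proves (20) in this range.

*Intermediate $|\Delta|$.* Let $\Delta_0\le|\Delta|\le\Delta_1$. Since $\|\dot x\|^2\in\mathcal S(E)$, we have $\dot f=O(t^{-1/3}V^2)$. Also $\|G\|=O(t^{-1/3}V)$. Thus $f(s)-f(t)$ and $\langle G(t),X(s)-X(t)\rangle$ are both $o(V^2)$. By (1) and (18),

$$D(s,t)=V^2\Big(1-(1-\Delta^2)\exp\big(-\tfrac12\Delta^2\big)+o(1)\Big).$$

For large $t$, the factor in parentheses is bounded below by a positive constant. Since $\|g(s)-g(t)\|^2=o(V^2)$, (20) follows.

Theorem A.1 now provides a convex function $\Phi$ with Lipschitz gradient such that $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and such that $\Phi(x(t))=f(t)$ and $\nabla\Phi(x(t))=g(t)$ for large $t$. Hence $\min\Phi=0$, and $x$ solves $(\mathrm{IGS})_\gamma$ for large $t$. By the Cauchy–Lipschitz theorem, this solution extends backward to $t_0$. Finally, $f\sim F$ by (19) and (b). ∎
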